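# The common randomness needed for near-optimal simulation of symmetric channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order expansions of Lungu, Wagner and Kontoyiannis for approximate channel simulation assume unlimited common randomness. We ask how much is needed when the message is $t$ nats longer than those expansions prescribe, the error tolerance is fixed, and private randomness is free. We treat Gallager-symmetric channels with positive dispersion and no two proportional columns. For a sufficiently large constant $t$, the answer is $nH(Y|X)+\sigma_*\sqrt{n\log n}+o(\sqrt{n\log n})$ nats, with an explicit $\sigma_*\ge0$. If also the support of one column is contained in that of another, we determine the trade-off to within $o(\sqrt n+t\log n)$, for all $t$ from a large constant to $O(\sqrt n)$. For these channels, $\tau\sqrt n$ extra nats of communication reduce the common randomness below $nH(Y|X)$ by asymptotically $\frac{\tau}{2D_*}\sqrt n\log n$, where $D_*$ is a relative entropy between two posteriors. For $t\ge\log^2n$, the formulas extend to non-symmetric channels with i.i.d. inputs and $H(Y|X)>0$.

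## 1 Introduction

In approximate channel simulation, Alice holds an input $x^n$ and sends Bob one of $M$ messages. From the message and a shared random variable $U$, Bob must produce an output whose law is within total variation distance $\epsilon$ of $W^{\otimes n}(\cdot|x^n)$, for every $x^n$.

When $U$ is unrestricted, the least codebook size $M^*_\epsilon$ is known quite precisely. Its exponential rate is the capacity $C$ [3], and its second-order term was obtained in [5]. For Gallager-symmetric channels with dispersion $V>0$, Lungu, Wagner and Kontoyiannis [11] proved that
$$\log M_\epsilon^*(W^{\otimes n})=nC+\sqrt{nV}\,z_\epsilon-\frac s2\log n+O(\log\log n).\tag{1}$$
Here $z_\epsilon=\Phi^{-1}(1-\epsilon)$, and $s$ is $1$ for singular channels and $0$ otherwise. Their lower bound has remainder $O(1)$.

We ask how large $U$ must be for a code to come this close to the optimum. More generally, we allow $\log M$ to exceed the three explicit terms of (1) by an *overhead* $t$, and study the least amount $R^*_\epsilon(n,t)$ of common randomness, in nats.

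The first-order trade-off between the two resources is due to Cuff [7] and Bennett et al. [2]. At the least communication rate, the required rate of common randomness is the necessary conditional entropy [8]. It equals $H=H(Y|X)$ when no two columns of $W$ are proportional. Cervia, Oechtering and Skoglund [6] state finite-blocklength bounds for i.i.d. inputs, with corrections of order $\sqrt n$ for a given auxiliary variable. For exact synthesis, first-order trade-offs are studied in [15, 16], and the logarithmic redundancy with unlimited common randomness in [13]. Our question needs a finer resolution than a second-order rate region, because all overheads $t=o(\sqrt n)$ have the same second-order communication rate.

We consider symmetric channels with $V>0$ and no two proportional columns. Theorem 6.1 shows that, for a sufficiently large constant overhead,
$$R^*_\epsilon(n,t)=nH+\sigma_*\sqrt{n\log n}+o(\sqrt{n\log n}).$$
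Thus the correction can exceed the central limit scale even though $\epsilon$ is fixed.

The relevant distinction between channels is no longer singularity. We call $W$ *nested* if the support of one column is contained in that of another. For nested channels, Theorem 5.1 gives the trade-off summarised in Table 1. The constants are defined in Section 2, and $\Psi(u)=\mathbb E(G-u)_+$ for a standard normal $G$.

| Overhead $t$ | $\sigma>0$ | $\sigma=0$ (e.g. BSC, BEC) |
|---|---|---|
| large constant | $\sigma\sqrt{n\log n}+o(\sqrt n)$ | $O(\log^2n)$ |
| $n^\alpha$, $0<\alpha<\frac12$ | $\sigma\sqrt{(1-2\alpha)n\log n}+o(\sqrt n)$ | $\sim-\frac{1-\alpha}{D_*}n^\alpha\log n$ |
| $\tau\sqrt n/\log n$ | $\sigma\sqrt n\,\Psi^{-1}\big(\frac{\tau}{2D_*\sigma}\big)+o(\sqrt n)$ | $\sim-\frac{\tau}{2D_*}\sqrt n$ |
| $\tau\sqrt n$ | $\sim-\frac{\tau}{2D_*}\sqrt n\log n$ | $\sim-\frac{\tau}{2D_*}\sqrt n\log n$ |

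*Table 1: The value of $R^*_\epsilon(n,t)-nH-\rho\sqrt{nV}z_\epsilon$ for nested channels, with $\tau>0$ fixed.*

The reason is that a fixed-length message is usually longer than the realised information density requires. The spare length can be exchanged for common randomness: Alice describes a slightly cleaner output, and Bob adds the missing noise privately. Sections 3 and 4 identify the optimal rate of this exchange, and Sections 5 and 6 derive the expansions.

## 2 Notation, definitions and problem setup

### 2.1 Notation and definitions

Alphabets are finite and logarithms are natural. We write $\mathrm{Ent}(q)$ for the Shannon entropy of a p.m.f. $q$, and $\mathcal X(y)=\{x:W(y|x)>0\}$.

A channel is *symmetric* if its columns can be split into blocks, in each of which all rows are permutations of one another and so are all columns. It is *singular* if the nonzero entries of each column are equal. Let $Q$ be the output p.m.f. under the uniform input, and put
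$$i(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad h(x,y)=-\log W(y|x).$$
Since $Q$ is constant on each block, the law of $(i(x,Y),h(x,Y))$ for $Y\sim W(\cdot|x)$ does not depend on $x$. Under this law, define
$$C=\mathbb E\,i,\quad V=\operatorname{Var}i,\quad H=\mathbb E\,h,\quad \rho=\frac{\operatorname{Cov}(h,i)}V,\quad \sigma^2=\operatorname{Var}h-\rho^2V.$$

**Standing assumptions.** The channel $W$ has $V>0$, no zero column and no two proportional columns. Except in Theorem 6.2, it is symmetric, which then implies $H>0$.

The capacity-achieving inputs form the polytope $\Pi=\{P:PW=Q\}$. For $P\in\Pi$, the posterior given $y$ is $P_y(x)=P(x)W(y|x)/Q(y)$. For a sequence $y$, $P_y$ denotes the product of the posteriors.

**Definition 2.1.** An ordered pair $(y_0,y_1)$ of distinct outputs is *nested* if $\mathcal X(y_0)\subseteq\mathcal X(y_1)$. The channel is *nested* if it has such a pair, and in that case
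$$D_*=\max_{P\in\Pi}\ \min_{(y_0,y_1)\text{ nested}}D(P_{y_0}\|P_{y_1})\in(0,\infty).$$

**Definition 2.2.** For $P\in\Pi$ and a p.m.f. $q$ on $\mathcal Y$, let
$$c_P(q)=-\log\sum_x\prod_yP_y(x)^{q(y)}\in[0,\infty],$$
with $0^0=1$. For a non-nested channel, put
$$\kappa(P)=\inf\{\lambda\ge1:\mathrm{Ent}(q)\le\lambda c_P(q)\text{ for all }q\},\qquad\kappa=\inf_{P\in\Pi}\kappa(P).$$

By Lemma A.1, $\kappa$ is finite. The following function will measure the common randomness saved by $d$ spare nats of communication.

**Definition 2.3.** For non-nested channels, $\varphi(d)=\kappa d$. For nested channels,
$$\varphi(d)=\frac d{D_*}\log\frac nd\quad(0\le d\le n/e),$$
and $\varphi$ is constant beyond $n/e$.

In both cases $\varphi$ is concave, nondecreasing and subadditive. For large $n$ its slope on $[0,n^{2/3}]$ is at least $1$.

**Remark 2.1.** A channel is nested whenever some output can be produced by all inputs. Under the standing assumptions, this includes every binary-input symmetric channel.

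- The BSC$(p)$ has $\sigma=0$, $\rho=-1$ and $D_*=(1-2p)\log\frac{1-p}p$.
- The BEC$(p)$ has $\sigma=0$, $\rho=\log_2\frac p{1-p}$ and $D_*=\log2$.
- The binary channel with both errors and erasures has $\sigma>0$, unless its erasure probability is $1/3$.

### 2.2 Problem setup

**Definition 2.4.** An $(M,N)$ code consists of a random variable $U$ on $[N]$, a stochastic encoder $f(j|x,u)$ with $j\in[M]$, and a stochastic decoder $g(y|j,u)$. Here $x\in\mathcal X^n$ and $y\in\mathcal Y^n$. The code induces the channel
$$\tilde W(y|x)=\mathbb E\sum_jf(j|x,U)\,g(y|j,U).$$
Its error is $\max_x\|\tilde W(\cdot|x)-W^{\otimes n}(\cdot|x)\|_{\rm TV}$.

With unrestricted $N$, private randomness can be absorbed into $U$, and we recover the model of [11]. Fix $\epsilon\in(0,1)$ and write
$$\gamma_n=nC+\sqrt{nV}z_\epsilon,\qquad\ell_n=nH+\rho\sqrt{nV}z_\epsilon,\qquad M=\lceil n^{-s/2}e^{\gamma_n+t}\rceil .$$

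**Definition 2.5.** $R_\epsilon^*(n,t)$ is the least value of $\log N$ for which an $(M,N)$ code with error at most $\epsilon$ exists.

Throughout, $t=t_n$ satisfies $0\le t=O(\sqrt n)$ and $n$ is sufficiently large. The letter $K$ denotes constants that may change from line to line. They may depend on $W$, $\epsilon$, a parameter $\delta\in(0,1)$ and the bound on $t/\sqrt n$.

Let $I_n=\sum_ki(x_k,Y_k)$ and $H_n=\sum_kh(x_k,Y_k)$, where $Y\sim W^{\otimes n}(\cdot|x)$. Both of our general bounds involve the probability
$$S_n(\gamma,\ell,\beta)=\mathbb P\big(I_n\le\gamma,\ H_n\le\ell+\beta\varphi(\gamma-I_n)\big),$$
which does not depend on $x$. For $\gamma=nC+O(\sqrt n)$, Hoeffding's inequality gives
$$\mathbb P(\gamma-I_n>\sqrt n\log n)=o(1/n).\tag{2}$$

## 3 General upper bound: Leaving part of the noise to Bob

We realise the channel as a Markov chain whose last steps do not use the input. Alice runs the chain until its state can first be described with $M$ messages, and Bob completes it. Because she uses a stopping time, the hand-over does not change the output law. Splitting a channel into a fixed cascade is the basis of [7]; here the splitting point depends on the realisation.

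We begin with a coding lemma. It combines the likelihood encoder of [7] with a Chernoff-bound selection of the codebook, as in [14].

**Lemma 3.1.** *Let $\mathcal Z$ be finite, $\mu$ a positive p.m.f. on $\mathcal Z$, $B$ a channel from $\mathcal Z$ to $\mathcal Y^n$, and $A(z|x)\ge0$. Put $w(x,z)=A(z|x)/(M\mu(z))$. Suppose that $\eta\in(0,1)$, $N\ge n^3$, $w\le1$ and, for all $x,y$,*
$$\sum_zA(z|x)\le1-\eta,\quad\sum_zA(z|x)B(y|z)\le W^{\otimes n}(y|x),\quad\sum_zA(z|x)w(x,z)\le v.$$
*Call $(z,y)$ good for $x$ if $w(x,z)B(y|z)\le NW^{\otimes n}(y|x)/n^4$. Then some $(M,N)$ code with uniform $U$ satisfies, for every $x$,*
$$\|\tilde W(\cdot|x)-W^{\otimes n}(\cdot|x)\|_{\rm TV}\le1-\sum_{(z,y)\text{ good}}A(z|x)B(y|z)+\frac{4v}{\eta^2}+\frac2n .$$

*Proof.* We may assume $v\le1$. Draw $Z_{uj}$, $u\in[N]$, $j\in[M]$, independently from $\mu$, and put $T_u(x)=\sum_jw(x,Z_{uj})$. Alice sends $j$ with probability $w(x,Z_{uj})/\max\{1,T_u(x)\}$, and assigns any remaining probability to $j=1$. Bob applies $B$ to $Z_{uj}$. Let
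$$\hat W(y|x)=\frac1N\sum_{u,j}w(x,Z_{uj})B(y|Z_{uj}).$$
The error at $x$ is at most
$$\sum_y\big(W^{\otimes n}(y|x)-\hat W(y|x)\big)_++\frac1N\sum_u(T_u(x)-1)_+.\tag{3}$$

For the first term, fix $(x,y)$ and keep only the summands of $\hat W(y|x)$ for which $(Z_{uj},y)$ is good. They are independent and lie in $[0,W^{\otimes n}(y|x)/n^4]$. Their total mean is $\sum_{z:(z,y)\text{ good}}A(z|x)B(y|z)\le W^{\otimes n}(y|x)$. By the Chernoff bound, their sum falls short of its mean by more than $W^{\otimes n}(y|x)/n$ with probability at most $e^{-n^2/2}$.

For the second term, write $T=T_u(x)$. Since $e^a\le1+a+a^2$ on $[0,1]$, we have $\mathbb Ee^{T-\mathbb ET}\le e^v$. Since $(1+a)e^{-a}$ decreases for $a>0$, we also have $e^a-1-a\ge e^{a-\eta}\eta^2/2$ for $a\ge\eta$. Taking $a=T-\mathbb ET$ and using $\mathbb ET\le1-\eta$ gives
$$\mathbb Ee^{(T-1)_+}\le1+2\eta^{-2}(e^v-1)\le e^{4v/\eta^2}.$$
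The $T_u(x)$ are independent over $u$. Hence the second term of (3) exceeds $4v/\eta^2+1/n$ with probability at most $e^{-N/n}\le e^{-n^2}$. A union bound over $x$ and $y$ yields a suitable codebook. ∎

**Theorem 3.2.** *Let $\delta\in(0,1)$. There are constants $K_1,K$ such that an $(M,N)$ code with error at most $\epsilon$ exists whenever $\log N\ge nH-n^{0.55}$ and*
$$S_n\big(\gamma_n+t-K_1,\ \log N-K\log^2n,\ 1-\delta\big)\ge1-\epsilon+K_1/\sqrt n .$$
*If $t=o(\sqrt n)$, then $K_1$ depends only on $W$ and $\epsilon$.*

*Proof.* Put $\gamma=\gamma_n+t-K_1$ and $d=\gamma-I_n$. Call an input *typical* if its type $\hat P$ satisfies $\|\hat PW-Q\|_1\le n^{-1/5}$. Hoffman's theorem [10] says that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So each typical input has some $P\in\Pi$ with $\|\hat P-P\|_1\le Kn^{-1/5}$. Steps 1–5 concern typical inputs.

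**Step 1: choice of a rule.** Depending on $P$, Alice selects a *rule* $(\star,q,r)$ from a fixed finite list. Here $\star$ is a letter, $q$ is a p.m.f. on $\mathcal Y$ with $q(\star)=0$, and $r\ge0$ is a function on $\mathcal X$. Write $\bar r=\sum_xP(x)r(x)$.

If $W$ is nested, she takes a nested pair with $c:=D(P_{y_0}\|P_{y_1})\le D_*$. She sets $\star=y_0$, takes $q$ to be the point mass at $y_1$, and sets $r(x)=W(y_0|x)/Q(y_0)$. Then $\bar r=1$.

If $W$ is not nested and $\kappa>1$, we may decrease $\delta$ so that $\lambda=(1-\delta)\kappa>1$. Now $\star$ is a new letter, with $Q(\star)=0$, and
$$r(x)=\prod_y\big(W(y|x)/Q(y)\big)^{q(y)},\qquad c:=c_P(q)=-\log\bar r.$$
For each $P\in\Pi$ some $q$ has $\mathrm{Ent}(q)>\lambda c$, and $\bar r(\mathrm{Ent}(q)-\lambda c)$ is continuous in $P$. By compactness there are $\xi>0$ and a finite list from which $q$ can always be chosen with
$$\bar r\,\mathrm{Ent}(q)-\xi\ge\lambda(\bar rc+\xi).\tag{4}$$
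In particular $\bar r\ge1/|\mathcal Y|$.

In these two cases put $L=\lfloor n^{0.55}\rfloor$. If $\kappa=1$, put $L=0$ and use a single dummy rule; Steps 2 and 3 are then vacuous.

**Step 2: the chain.** Let $e_\star$ be the point mass at $\star$, and define
$$W_\theta(\cdot|x)=W(\cdot|x)+\theta r(x)(e_\star-q),\qquad Q_\theta=PW_\theta.$$
If $r(x)>0$, then $W(\cdot|x)$ is positive on the support of $q$. Hence $W_\theta$ is a channel for small $\theta\ge0$. Moreover $W_\theta(\star|x)=(Q(\star)+\theta)r(x)$.

Consequently, for $\theta'<\theta$, one passes from $W_\theta$ to $W_{\theta'}$ by replacing $\star$ with a sample from $q$, with probability $(\theta-\theta')/(Q(\star)+\theta)$. This operation does not use $x$. Applying it independently in each coordinate gives a Markov chain $Z_L,Z_{L-1},\dots,Z_0=Y$, with $Z_l\sim W_{l/n}^{\otimes n}(\cdot|x)$. Let $B_l$ be the channel from $Z_l$ to $Y$, and put
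$$I_{n,l}=\log\frac{W_{l/n}^{\otimes n}(Z_l|x)}{Q_{l/n}^{\otimes n}(Z_l)},\qquad\Delta_l=I_{n,l}-I_n,\qquad b_l=-\log B_l(Y|Z_l).$$

**Step 3: concentration.** Put $\theta=l/n$, and say that a coordinate *moves* if $Z_l$ and $Y$ differ there. A coordinate with input letter $x$ moves with probability $\theta r(x)$. Its output $y$ then has law $q$, and it contributes $\log(r(x)/\bar r)-i(x,y)$ to $\Delta_l$. Averaged over $x\sim P$, the expected contribution of moves is $\theta\bar rc$.

A coordinate that does not move and has output $y$ contributes
$$\theta q(y)\Big(\frac{\bar r}{Q(y)}-\frac{r(x)}{W(y|x)}\Big)+O(\theta^2).$$
The first-order term has mean zero under $P\times W$. Replacing $P$ by $\hat P$ therefore gives $\mathbb E\Delta_l=l\bar rc+O(ln^{-1/5})$.

Let $\psi\equiv1$ in the nested case and $\psi=-\log q$ otherwise. Let $\Sigma_l$ be the sum of $\psi(Y_k)$ over the coordinates that move. Then $\mathbb E\Sigma_l=l\bar r\,\mathbb E_q\psi+O(ln^{-1/5})$.

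Both $\Delta_l$ and $\Sigma_l$ are sums of independent, uniformly bounded terms, with total variance $O(l)$. By Bernstein's inequality, there is an event $\mathcal E$ of probability $1-O(1/n)$ on which, for all $l\le L$,
$$|\Delta_l-l\bar rc|+|\Sigma_l-l\bar r\,\mathbb E_q\psi|\le K\big(ln^{-1/5}+\sqrt{l\log n}+\log n\big).\tag{5}$$
The right side is at most $n^{2/5}$. For any fixed $\xi>0$, it is also at most $\xi l+K\log n$.

**Step 4: stopping.** Let $\mathcal Z$ be the disjoint union of two sets, each given $\mu$-mass $1/2$.

The first set consists of triples $(\text{rule},l,z^n)$. On it, $\mu$ chooses uniformly the rule, $l$, a type, and a sequence of that type. Thus for some constant $K'$ and every p.m.f. $Q'$,
$$\mu(\text{rule},l,z^n)\ge n^{-K'}Q'^{\otimes n}(z^n).\tag{6}$$
Put $\gamma'=\log M-(K'+3)\log n$, so that $0\le\gamma-\gamma'\le K\log n$. Alice stops at the first index $l$ in $L,L-1,\dots,0$ with $I_{n,l}\le\gamma'$, and selects $z=(\text{rule},l,Z_l)$. On such $z$, the channel $B$ is $B_l$.

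The second set is a copy of $\mathcal Y^n$, on which $B$ is the identity. If Alice never stops and $I_n\le\gamma$, she selects $Y$ in this set. If she never stops and $I_n>\gamma$, she selects nothing.

Let $A(z|x)$ be the probability that she selects $z$. By the Markov property, $A(z|x)B(y|z)$ is the probability that she selects $z$ and $Y=y$. Hence $\sum_zA(z|x)B(y|z)\le W^{\otimes n}(y|x)$.

On $\mathcal E$ we have $\Delta_l\ge-n^{2/5}$ for all $l$, so she selects nothing if $I_n>\gamma+n^{2/5}$. By the central limit theorem, $\sum_zA(z|x)\le1-\eta$ for a constant $\eta\in(0,\epsilon/2]$. If $t=o(\sqrt n)$ we may take $\eta=\epsilon/2$.

On the first set, (6) gives $w\le n^{-3}$. To define $\mu$ on the second set, let
$$\Gamma=\mathbb E\big[e^{(I_n-\gamma)/2}\mathbf 1\{I_n\le\gamma\}\big].$$
By the Berry–Esseen theorem, $I_n$ falls in any unit interval with probability $O(n^{-1/2})$. So $\Gamma=O(n^{-1/2})$, uniformly in $\gamma$.

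If $W$ is nonsingular, take $\mu=Q^{\otimes n}/2$. If $W$ is singular, $I_n$ is a function of $y$ alone whenever $W^{\otimes n}(y|x)>0$. In the spirit of the singular-channel arguments of [1, 11], we then take
$$\mu(y)=\frac1{2\Gamma}Q^{\otimes n}(y)e^{(I_n-\gamma)/2}\mathbf 1\{I_n\le\gamma\},$$
and discard points of mass zero. In both cases $w\le e^{(I_n-\gamma)/2}\le1$ on selected points, once $K_1$ is large. Lemma 3.1 therefore applies with $v=n^{-3}+\Gamma=O(n^{-1/2})$.

**Step 5: good pairs.** Suppose that $\mathcal E$ holds and $0\le d\le\sqrt n\log n$. Then Alice selects some $z$. Let $l$ be its index, with $l=0$ for the second set. We show that $(z,Y)$ is good whenever
$$H_n\le\log N+(1-\delta)\varphi(d)-K\log^2n.\tag{7}$$

If $L=0$, then $\varphi(d)=d$ and $w\le n^Ke^{-d}$. Indeed, this bound follows from (6) on the first set, and from $d\le K\log n$ on the second. So (7) suffices.

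If $L>0$, then since $w\le1$, it is enough to prove
$$b_l\ge(1-\delta)\varphi(d)-K\log^2n.\tag{8}$$
When $l<L$, Alice did not stop at $l+1$, so $d\le\Delta_{l+1}+\gamma-\gamma'$. By (5),
$$d\le l(\bar rc+\xi)+K\log n.\tag{9}$$
This also holds for $l=L$, because $\xi L\ge\sqrt n\log n$.

In the non-nested case, $b_l=\Sigma_l\ge l(\bar r\,\mathrm{Ent}(q)-\xi)-K\log n$. Now (4) and (9) give (8).

In the nested case, each move contributes at least $\log(Q(\star)n/l)$ to $b_l$, and the other contributions are nonnegative. Using (5), (9) and the subadditivity of $\varphi$, we get
$$b_l\ge(1-\xi-o(1))\,l\log\frac nl-K\log^2n,\qquad\varphi(d)\le\Big(1+\frac\xi{D_*}+o(1)\Big)l\log\frac nl+K\log^2n,$$
where $l\log(n/l)=0$ at $l=0$. For small enough $\xi$, this gives (8).

By (2), good pairs have total mass at least $S_n(\gamma,\log N-K\log^2n,1-\delta)-O(1/n)$. For large $K_1$, Lemma 3.1 bounds the error at typical inputs by $\epsilon$.

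**Step 6: the remaining inputs.** For an atypical $x$, consider the outputs $y$ that satisfy $I_n\le nC+n^{0.55}$ and $H_n\le nH+n^{0.55}$, and whose type is at $\ell_1$-distance at least $n^{-1/5}/2$ from $Q$. By Hoeffding's inequality they have probability $1-o(1)$, uniformly in $x$.

For these $y$ put $A(z|x)=(1-\eta)W^{\otimes n}(y|x)$, where $z=(\text{a fixed rule},0,y)$. Put $A(z|x)=0$ elsewhere. Apply (6) with $Q'$ equal to the type of $y$. Pinsker's inequality gives
$$\mu(z)\ge n^{-K'}Q^{\otimes n}(y)e^{n^{3/5}/8},$$
and so $w\le e^{-n^{3/5}/9}$. All these pairs are good, and the error at $x$ is at most $\eta+o(1)\le\epsilon$. ∎

## 4 General lower bound: The price of private noise

Given the message and the common randomness, the input and output are independent. If Bob's output is still uncertain, the conditional law of the input must fit the posteriors of many outputs at once. This costs communication.

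We quantify the cost by drawing $m$ independent outputs, as in dependent random choice [9], and measuring the overlap of their posteriors by Matusita's affinity [12]. Fix $P\in\Pi$. Let $X\sim\mu$ and $Y\sim\nu$ be independent, with arbitrary laws on $\mathcal X^n$ and $\mathcal Y^n$, and put
$$\Delta=\log\frac{\mu(X)}{P_Y(X)},\qquad b=-\log\nu(Y).$$

**Lemma 4.1.** *Let $m\ge2$ and $\lambda\ge1$. Let $\Theta$ be the sum of $e^{-m\lambda c_P(q)}$ over all nonconstant tuples in $\mathcal Y^m$, where $q$ is the type of the tuple. For every real $k$,*
$$\mathbb P(\Delta\le k,\ b\ge b_0)\le n^{-2},\qquad\text{where }\ b_0=\frac{m\lambda(k+2m\log n)+n\Theta}{m-1}.$$

*Proof.* Call this probability $p$, and let $\mathcal B=\{y:\nu(y)\le e^{-b_0}\}$. For $y_1,\dots,y_m\in\mathcal Y^n$, put
$$a(y_1,\dots,y_m)=\sum_x\prod_jP_{y_j}(x)^{1/m}.$$
Jensen's inequality gives
$$
\begin{aligned}
p^m&\le\sum_{y_1,\dots,y_m\in\mathcal B}\prod_j\nu(y_j)\sum_x\mu(x)\mathbf 1\{\mu(x)\le e^kP_{y_j}(x)\text{ for all }j\}\\
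&\le e^k\sum_{y_1,\dots,y_m\in\mathcal B}\prod_j\nu(y_j)\,a(y_1,\dots,y_m)\\
&\le e^k\Big(e^{-(m-1)b_0}\max_{y_1}\sum_{y_2,\dots,y_m}a(y_1,\dots,y_m)^{m\lambda}\Big)^{1/(m\lambda)}.
\end{aligned}
$$
The last step uses Hölder's inequality, followed by $\nu(y_j)\le e^{-b_0}$ for $j\ge2$.

The affinity $a$ is a product over the $n$ coordinates. A coordinate whose $m$ letters have type $q$ contributes $e^{-c_P(q)}$, which is $1$ if the letters agree. The last sum is therefore at most $(1+\Theta)^n\le e^{n\Theta}$. Substituting $b_0$ gives $p^m\le n^{-2m}$. ∎

**Corollary 4.2.** *For every $\delta>0$ there are $P\in\Pi$ and $K$ with the following property. For all $\mu,\nu$, with probability at least $1-2/n$, we have $\Delta\ge-\log n$ and*
$$b\le(1+\delta)\varphi(k)+K\log^2n\quad\text{for every integer }k\in[1,n^{2/3}]\text{ with }\Delta\le k.$$

*Proof.* For each $y$, $\mu\{x:\mu(x)<P_y(x)/n\}\le1/n$. This proves the first claim. For the second, we bound $b_0$ and take a union bound over $k$.

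Suppose $W$ is nested. Let $D_m$ be the minimum of $mc_P(q)$ over types of nonconstant $m$-tuples. By Lemma A.1, we can fix $P$ and $m$ so that
$$\frac m{(m-1)D_m}\le\frac{1+\delta/2}{D_*}.$$
Take $\lambda=\log(n/k)/D_m$. Then $\Theta\le|\mathcal Y|^mk/n$, and so
$$b_0\le(1+\delta/2)\varphi(k)+Kk+K\log^2n.$$
The claim follows because $k=o(\varphi(k))$ uniformly for $1\le k\le n^{2/3}$.

Suppose $W$ is not nested. By Lemma A.1, we can fix $P$ of full support and $\lambda$ with $\kappa(P)<\lambda<(1+\delta)\kappa$. The same lemma gives $c_0>0$ such that $c_P(q)\ge c_0$ unless $q$ is a point mass. At most $e^{m\,\mathrm{Ent}(q)}$ tuples have type $q$, so
$$\Theta\le(m+1)^{|\mathcal Y|}e^{-m(\lambda-\kappa(P))c_0}.$$
With $m=\lceil K\log n\rceil$ and $K$ large, $\Theta\le1/n$. Hence $b_0\le(1+\delta)\kappa k+K\log^2n$. ∎

**Theorem 4.3.** *Let $\delta\in(0,1)$. Every $(M,N)$ code with error at most $\epsilon$ satisfies*
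$$S_n\big(\gamma_n+t+3\log n,\ \log N+K\log^2n,\ 1+\delta\big)\ge1-\epsilon-K/n.$$

*Proof.* Put $\gamma=\gamma_n+t+3\log n\ge\log M+2\log n$ and $d=\gamma-I_n$. Take $P$ from Corollary 4.2, and give the code an input $X\sim P^{\otimes n}$.

Let $\pi$ and $\tilde\pi$ be the target and simulated laws of $(X,Y)$. The law of the common randomness, message, input and output has the form $p(u,j)\mu_{uj}(x)\nu_{uj}(y)$. Define
$$\omega(u,j,x,y)=p(u,j)\mu_{uj}(x)\nu_{uj}(y)\min\Big\{1,\frac{\pi(x,y)}{\tilde\pi(x,y)}\Big\}.$$
This measure has mass at least $1-\epsilon$. It is dominated by the law of the code, and its $(x,y)$-marginal is dominated by $\pi$.

Define $\Delta$ and $b$ using $\mu_{uj}$ and $\nu_{uj}$. Outside a set of $\omega$-mass $O(1/n)$, the conclusions of Corollary 4.2 hold, $d\le\sqrt n\log n$ by (2), and
$$p(j|u)\ge\frac1{nM},\qquad p(u,j)\ge\frac1{nMN},\qquad\tilde\pi(x,y)\le n\pi(x,y).\tag{10}$$
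The first two inequalities each fail with probability at most $1/n$, by counting. Where the third fails, the last factor of $\omega$ is below $1/n$.

Since $\mu_{uj}(x)/P^{\otimes n}(x)=f(j|x,u)/p(j|u)$, the first inequality in (10) gives $I_n+\Delta\le\log(nM)$. Hence
$$0\le\Delta+\log n\le d.$$
The other two give $\mu_{uj}(x)\nu_{uj}(y)\le n^2MN\pi(x,y)$. Taking logarithms,
$$H_n\le\log N+d-\Delta+b.\tag{11}$$

Apply Corollary 4.2 with $k=\lceil\Delta+\log n\rceil+1\le d+2$. Since $\varphi$ has slope at least $1$ in this range,
$$
\begin{aligned}
H_n&\le\log N+(d+2-k)+(1+\delta)\varphi(k)+K\log^2n\\
&\le\log N+(1+\delta)\varphi(d)+K\log^2n.
\end{aligned}
$$
This inequality and $d\ge0$ involve only $(x,y)$. They therefore hold with $\pi$-probability at least $1-\epsilon-O(1/n)$. ∎

## 5 Nested channels

We first put the two bounds in Gaussian form, for nested and non-nested channels alike.

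For a sum of $n$ i.i.d. bounded random vectors, the probability of any convex set is within $O(n^{-1/2})$ of its probability under the Gaussian law with the same mean and covariance [4]. The bound is uniform over convex sets. If $\sigma=0$, we use its one-dimensional version. The event defining $S_n$ is convex because $\varphi$ is concave.

Let $G_1,G_2$ be independent standard normal variables, and put
$$\mathsf D=\tau+\sqrt{nV}(z_\epsilon-G_1),\qquad F(\tau,r,\beta)=\mathbb P\big(\mathsf D\ge0,\ \sigma\sqrt n\,G_2\le r+\rho\mathsf D+\beta\varphi(\mathsf D)\big).$$
Then
$$S_n(\gamma_n+\tau,\ell_n+\rho\tau+r,\beta)=F(\tau,r,\beta)+O(n^{-1/2}).$$
Theorems 3.2 and 4.3 now give two criteria. The constant $K_2$ in them depends only on $W$ and $\epsilon$ when $t=o(\sqrt n)$.

**(U)** Let $\tau=t-K_1$ and $r\ge-n^{0.54}$. If $F(\tau,r,1-\delta)\ge1-\epsilon+K_2/\sqrt n$, then $R^*_\epsilon(n,t)\le\ell_n+r+K(t+\log^2n)$.

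**(L)** Let $\tau=t+3\log n$. If $F(\tau,r,1+\delta)\le1-\epsilon-K_2/\sqrt n$, then $R^*_\epsilon(n,t)\ge\ell_n+r-K(t+\log^2n)$.

The function $\Psi(u)=\mathbb E(G_2-u)_+$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$.

**Theorem 5.1.** *Let $W$ be a nested symmetric channel satisfying the standing assumptions. There is $t_0=t_0(W,\epsilon)$ such that the following hold whenever $t_0\le t=O(\sqrt n)$.*

*(a) If $\sigma>0$, then*
$$R_\epsilon^*(n,t)=nH+\rho\sqrt{nV}z_\epsilon+\sigma\sqrt n\,\Psi^{-1}\Big(\frac{t\log n}{2D_*\sigma\sqrt n}\Big)+o(\sqrt n+t\log n).$$

*(b) If $\sigma=0$, then for every $\delta>0$ there is $K$ such that, for large $n$,*
$$\Big|R_\epsilon^*(n,t)-nH-\rho\sqrt{nV}z_\epsilon+\frac t{D_*}\log\frac nt\Big|\le\delta\,t\log\frac nt+K\log^2n.$$

*Proof.* The event $\mathsf D>\sqrt n\log n$ has probability $o(1/n)$, so it can be ignored.

(a) Let $\Lambda=\log n/(2D_*)$ and $\delta\le1/4$. Uniformly on $[0,\sqrt n\log n]$,
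$$(1-o(1))\Lambda d\le\varphi(d)\le(1+o(1))\Lambda d+o(\sqrt n).$$
The upper bound follows from $d\log(a/d)\le a$ with $a=\sqrt n/\log n$.

We may therefore replace $\rho\mathsf D+\beta\varphi(\mathsf D)$ by $\lambda\mathsf D$, with $\lambda=(1-2\delta)\Lambda$ in (U) and $\lambda=(1+2\delta)\Lambda$ in (L). This changes $r$ by $o(\sqrt n)$. Write
$$r=\sigma\sqrt n\,u,\qquad a=\frac{\lambda\tau}{\sigma\sqrt n},\qquad\zeta=\frac\sigma{\lambda\sqrt V}.$$
The probability to be estimated becomes
$$
\begin{aligned}
\mathbb P\big(\lambda\mathsf D\ge\sigma\sqrt n(G_2-u)_+\big)&=\mathbb E\,\Phi\big(z_\epsilon+\zeta[a-(G_2-u)_+]\big)\\
&=\Phi\big(z_\epsilon+\zeta[a-\Psi(u)]\big)+O(\zeta^2\Psi(u)).
\end{aligned}
$$
The last step is Taylor's formula together with the variance bound of Lemma A.2.

Choose $u$ so that $\Psi(u)=(1-\delta)a$ in (U) and $\Psi(u)=(1+\delta)a$ in (L). Since $u\ge-\Psi(u)$, we have $r\ge-K\sqrt n\log n$. Since $\zeta a=\tau/\sqrt{nV}$ and $\zeta\to0$, the two probabilities are
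$$\Phi\big(z_\epsilon\pm\delta\tau/\sqrt{nV}\big)+o(\tau/\sqrt n).$$

Put $a_0=\Lambda t/(\sigma\sqrt n)$. By passing to subsequences, it suffices to treat two ranges of $t$.

If $t\ge\log^2n$, then $\tau\sim t\to\infty$, and both criteria apply for every $\delta$. In both, $\Psi(u)=(1+O(\delta))a_0$. Lemma A.2 gives
$$u=\Psi^{-1}(a_0)+O(\delta(1+a_0)).$$
Multiplying by $\sigma\sqrt n$ and letting $\delta\to0$ proves the claim.

If $t_0\le t<\log^2n$, fix $\delta=1/4$. Then (L) applies because $\tau\to\infty$, and (U) applies if $t_0$ is large. Both values of $\Psi(u)$, and also $a_0$, are of the form $n^{-1/2}(\log n)^{O(1)}$. By Lemma A.2, both values of $u$, and also $\Psi^{-1}(a_0)$, equal $\sqrt{\log n}+o(1)$.

(b) The function $\chi(d)=\rho d+\beta\varphi(d)$ is strictly increasing on $[0,\sqrt n\log n]$. For $d$ in this interval,
$$F(\tau,-\chi(d),\beta)=\mathbb P(\mathsf D\ge d)+o(1/n)=\Phi\Big(z_\epsilon+\frac{\tau-d}{\sqrt{nV}}\Big)+o(1/n).$$
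For a large constant $K_3$, we may therefore use $d=\tau-K_3$ in (U) and $d=\tau+K_3$ in (L). The first value is nonnegative when $t_0$ is large.

In both cases $d=t+O(\log n)$. By subadditivity,
$$\chi(d)=(\beta+o(1))\varphi(t)+O(\log^2n).$$
Since $\beta=1\mp\delta$, $t=o(\varphi(t))$ and $\delta$ is arbitrary, (b) follows. ∎

## 6 Non-nested channels and i.i.d. inputs

Without a nested pair, a spare nat of communication saves only $\kappa$ nats of common randomness. Outputs whose information density lies far below $\log M$ can then be the most expensive ones. This adds a term to the variance. Define
$$\sigma_*^2=\begin{cases}\sigma^2,&W\text{ nested},\\ \sigma^2+V\min\{\rho+\kappa,0\}^2,&W\text{ not nested}.\end{cases}$$

**Theorem 6.1.** *Let $W$ be a symmetric channel satisfying the standing assumptions. There is $t_0=t_0(W,\epsilon)$ such that, if $t\ge t_0$ and $\log t/\log n\to\alpha\in[0,\frac12)$, then*
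$$R_\epsilon^*(n,t)=nH+\sigma_*\sqrt{(1-2\alpha)\,n\log n}+o(\sqrt{n\log n}).$$

*Proof.* For nested channels this follows from Theorem 5.1 and Lemma A.2. Otherwise take $r=u\sqrt{n\log n}$ with $u$ fixed. Then
$$F(\tau,r,\beta)=\Phi\big(z_\epsilon+\tau/\sqrt{nV}\big)-p_n,$$
where
$$p_n=\mathbb P\big(G'\ge0,\ \sigma G_2-(\rho+\beta\kappa)\sqrt V\,G'>u\sqrt{\log n}\big).$$
Here $G'=\mathsf D/\sqrt{nV}$ is normal, with unit variance and bounded mean.

Let $\sigma_\beta^2=\sigma^2+V\min\{\rho+\beta\kappa,0\}^2$, and suppose $u>0$. If $\sigma_\beta=0$, then $p_n=0$. If $\sigma_\beta>0$, the event is the dilation by $\sqrt{\log n}$ of a fixed convex set with nonempty interior, at distance $u/\sigma_\beta$ from the origin. Hence
$$p_n=n^{-u^2/(2\sigma_\beta^2)+o(1)}.$$

For large $t_0$, each of (U) and (L) compares $p_n$ with a positive quantity of size $n^{\alpha-1/2+o(1)}$. So (U) applies when $u>\sigma_{1-\delta}\sqrt{1-2\alpha}$, and (L) applies when $0<u<\sigma_{1+\delta}\sqrt{1-2\alpha}$. Criterion (L) also applies for every $u<0$, since then $F\to0$. Let $\delta\to0$. ∎

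**Remark 6.1.** Suppose Bob's decoder must be deterministic. Then Theorems 3.2 and 4.3 hold with $\varphi(d)=d$, whether or not $W$ is nested: take $L=0$ in the first proof and $b=0$ in (11). Theorem 6.1 therefore holds with variance $\sigma^2+V\min\{\rho+1,0\}^2$.

For the BEC with $0<p<1/3$, this variance is positive while $\sigma=0$. At a large constant overhead, a deterministic decoder thus needs $\Theta(\sqrt{n\log n})$ more nats of common randomness than a stochastic one.

Finally, consider the model of [7], in which the input is i.i.d. with a p.m.f. $P$ of full support and the error is averaged over inputs. Here put $Q=PW$, $\Pi=\{P\}$ and $s=0$, and compute $C,V,H,\rho,\sigma$ under $P\times W$.

**Theorem 6.2.** *In this model, let $W$ be any channel with $V>0$, $H>0$, no zero column and no two proportional columns. Then Theorem 6.1, and Theorem 5.1 if $W$ is nested, hold with the condition $t\ge t_0$ replaced by $t\ge\log^2n$.*

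*Proof.* Compute $S_n$ under $(P\times W)^{\otimes n}$. The proof of Theorem 4.3 uses only the average error under $P^{\otimes n}$, so it is unchanged.

In the proof of Theorem 3.2, call an input typical if $\|\hat P-P\|_1\le n^{-1/5}$. The other inputs have probability $o(1/n)$, and we set $A=0$ for them. Take $\gamma=\gamma'$, so that the second part of $\mathcal Z$ is never used and $v=n^{-3}$. Multiply $A$ by $1-1/n$ and take $\eta=1/n$, so that $4v/\eta^2=4/n$. Steps 1–3 and the proof of (7) apply to each typical input.

Averaging the bound of Lemma 3.1 over inputs gives (U) with $\tau=t-O(\log n)$. Since $t\ge\log^2n$, we have $\tau\sim t$, and the Gaussian calculations are unchanged. ∎

## 7 Conclusions

For symmetric channels with positive dispersion and no two proportional columns, we have found the common randomness needed to attain (1) with a sufficiently large constant overhead, up to $o(\sqrt{n\log n})$. For nested channels we have found the trade-off up to overhead $O(\sqrt n)$, with error $o(\sqrt n+t\log n)$. Singularity fixes the point from which the overhead is measured. The trade-off itself is governed by the posteriors and by the covariance of $i$ and $h$.

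Our bounds do not cover overheads below $t_0$, or non-symmetric channels under worst-case error. They also leave open the exact size of the $O(\log^2n)$ term when $\sigma=0$ and the overhead is bounded.

## Statement on the use of AI

This paper, including its proofs, was produced by an AI system.

## Appendix: Additional lemmas

**Lemma A.1.** *In (i) and (ii), let $P\in\Pi$ have full support.*

*(i) If $W$ is nested and $D_m$ is as in the proof of Corollary 4.2, then*
$$\liminf_{m\to\infty}D_m\ge\min_{(y_0,y_1)\text{ nested}}D(P_{y_0}\|P_{y_1}).$$

*(ii) If $W$ is not nested, there is $c_0>0$ such that $c_P(q)\ge c_0$ unless $q$ is a point mass. In particular $\kappa(P)<\infty$.*

*(iii) The extrema defining $D_*$ and $\kappa$ can be approached by elements of $\Pi$ with full support.*

*Proof.* (i) Let $q_m$ attain $D_m$, and let $p_m$ be the p.m.f. proportional to $\prod_yP_y^{q_m(y)}$. Direct substitution gives
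$$c_P(q_m)=\sum_yq_m(y)D(p_m\|P_y).$$
We may assume that the lower limit is finite. Pass to a subsequence attaining it, along which two fixed distinct letters satisfy $q_m(y_0)\ge1/|\mathcal Y|$ and $q_m(y_1)\ge1/m$. Then
$$D_m\ge\frac m{|\mathcal Y|}D(p_m\|P_{y_0})+D(p_m\|P_{y_1}).$$
Hence $p_m\to P_{y_0}$. By lower semicontinuity, the limit of $D_m$ is at least $D(P_{y_0}\|P_{y_1})$. This divergence is then finite and $P$ has full support, so the pair is nested.

(ii) Choose $y_0$ with $q(y_0)\ge1/|\mathcal Y|$, and $y_1\ne y_0$ with $q(y_1)>0$. Only inputs in $\mathcal X(y_1)$ contribute to the sum defining $c_P(q)$. By Hölder's inequality,
$$e^{-c_P(q)}\le\prod_yP_y(\mathcal X(y_1))^{q(y)}\le P_{y_0}(\mathcal X(y_1))^{1/|\mathcal Y|}<1.$$
There are finitely many pairs, so the bound is uniform in $q$.

(iii) There is nothing to prove in the setting of Theorem 6.2. For a symmetric channel, let $P^{(a)}\in\Pi$ be the mixture of $P\in\Pi$ with the uniform p.m.f., giving weight $a>0$ to the latter.

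For a nested pair, $D(P_{y_0}\|P_{y_1})$ is a finite linear function of $P\in\Pi$. This settles the claim for $D_*$.

Similarly, $e^{-c_P(q)}$ is linear in $P\in\Pi$ and at most $1$. Suppose $\kappa(P)<\infty$, and put $v=\mathrm{Ent}(q)/\kappa(P)\le\log|\mathcal Y|$. Then
$$e^{-c_{P^{(a)}}(q)}\le(1-a)e^{-v}+a\le\exp\{-v+ave^v\}\le e^{-v(1-a|\mathcal Y|)}.$$
Hence $\kappa(P^{(a)})\le\kappa(P)/(1-a|\mathcal Y|)$ for small $a$. ∎

**Lemma A.2.** *Let $G$ be standard normal. For all real $u$ and $a>0$,*
$$\operatorname{Var}(G-u)_+\le\sqrt{2\pi}\,\Psi(u),\qquad\Big|\frac{d\,\Psi^{-1}(a)}{d\log a}\Big|\le2(1+a).$$
*Moreover, $\Psi^{-1}(a)=\sqrt{2\log(1/a)}+o(1)$ as $a\to0$, and $\Psi^{-1}(a)=-a+o(1)$ as $a\to\infty$.*

*Proof.* Write $\bar\Phi=1-\Phi$, so that $\Psi'=-\bar\Phi$. At $a=\Psi(u)$, the derivative in the statement has absolute value $\Psi(u)/\bar\Phi(u)$.

For $u\le0$, the variance is at most $1=\sqrt{2\pi}\Psi(0)\le\sqrt{2\pi}\Psi(u)$, and $\bar\Phi(u)\ge1/2$. Both bounds follow.

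For $u,r\ge0$, comparing Gaussian densities gives $\bar\Phi(u+r)\le e^{-r^2/2}\bar\Phi(u)$ and $\Psi(u+r)\le e^{-r^2/2}\Psi(u)$. Integrating over $r$,
$$\Psi(u)\le\sqrt{\pi/2}\,\bar\Phi(u),\qquad\mathbb E(G-u)_+^2=2\int_0^\infty\Psi(u+r)\,dr\le\sqrt{2\pi}\,\Psi(u).$$

The two limits follow from $\Psi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}u^2)$ as $u\to\infty$, and from the identity $\Psi(u)=-u+\Psi(-u)$. ∎
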